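\documentclass[final,3p,times]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\biboptions{sort&compress}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{Arbitrary control weights in inverse reinforcement learning for the stochastic linear-quadratic problem: dimension thresholds and hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

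\begin{abstract}
In inverse reinforcement learning for the infinite-horizon stochastic linear-quadratic problem, the learner often fixes an arbitrary control weight $R>0$ and then searches for a state weight that reproduces the expert's gain. This article asks when such a state weight exists for every $R>0$, in which case we call the expert universal. The system has $n$ states, $m$ inputs and one Brownian motion, and the expert's weights are positive definite. We first show that, with an input matrix of full column rank and no control-dependent noise, an expert is universal exactly when the minimal part of its closed loop consists of $m$ identical single-input loops. With control-dependent noise, the universal experts contain a nonempty open set if $n\geq 2m-1$ and form a null set otherwise. If $n\geq 2m$, then for almost every stabilizable system and state weight, every expert with a sufficiently small control weight can be reproduced with every symmetric $R$, including negative definite ones. This threshold is also sharp. Moreover, deciding universality is co-NP-hard when the dimensions are part of the input. Finally, an exact example with three states and two inputs is given.
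\end{abstract}

\end{frontmatter}

\section{Introduction}

Inverse optimal control and inverse reinforcement learning (IRL) look for a cost under which an observed controller is optimal. For the deterministic linear-quadratic (LQ) problem, the subject begins with the frequency-domain criterion of Kalman \cite{kalman}. Jameson and Kreindler \cite{jameson} showed that with several inputs the control weight $R$ is constrained by the gain $K$ and the input matrix $B$: the product $RKB$ must be symmetric. Fujii and Narazaki \cite{fujii} gave a complete optimality condition for multi-input systems, and Boyd et al.\ \cite{boyd} formulated the search for weights as a linear matrix inequality. More recently, Cao et al.\ \cite{cao} described the control weights that are consistent with a deterministic finite-horizon regulator.

For It\^o systems with state- and control-dependent noise, Sun and Jia \cite{sunjia} extended the expert-imitation method of Xue et al.\ \cite{xue}. Their IRL problem asks for an equivalent state weight for any $R>0$ \cite[Definition 2.3]{sunjia}, and both of their algorithms start from an arbitrary $R>0$. Their convergence theorem assumes that an equivalent weight exists for the chosen $R$. Their example has one input, where this follows by rescaling. Du et al.\ \cite{du} extended the method to systems with jumps, again for a given $R$. G\"unther et al.\ \cite{gunther} represented the set of all consistent weights, also for games, as the intersection of a kernel with a cone of definite and semidefinite matrices. This representation allows any one $R$ to be tested. To our knowledge, it has not been determined when all choices of $R$ succeed.

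The deterministic theory suggests that this almost never happens when $m\geq2$. On the other hand, control-dependent noise penalizes the input by itself. Chen et al.\ \cite{chen} and Ait Rami and Zhou \cite{rami} showed that it can make the forward problem well posed for a singular or indefinite $R$, and Harris and Wolpert \cite{harris} used such noise to model human movement without an effort cost. We show that this effect can remove every restriction that the expert's gain places on $R$.

Call an expert \emph{universal} if its gain has an equivalent state weight for every $R>0$. Firstly, we characterize the universal experts when $B$ has full column rank and the noise does not depend on the control (Theorem \ref{th:rigid}). Secondly, for general noise, we prove that universality holds on a nonempty open set of experts if and only if $n\geq 2m-1$ (Corollary \ref{cor:threshold}). Counting equations suggests this number, but the count ignores positivity and gives the wrong answer for deterministic systems. We show that one Brownian motion makes the count exact, and that positivity can hold for all $R$ at once even at the threshold. Thirdly, for $n\geq2m$ and almost every stabilizable system and state weight, a sufficiently small true control weight makes the gain consistent with every symmetric $R$, whatever its sign (Theorem \ref{th:cheap}). Finally, we show that deciding universality is co-NP-hard (Theorem \ref{th:hard}). These results concern the existence of equivalent weights, so they apply to every learning algorithm. We make no claim about the convergence of any algorithm when such a weight exists.

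Section 2 formulates the problem. Section 3 treats systems without control-dependent noise, and Section 4 proves the dimension thresholds. Section 5 contains the hardness result and Section 6 the example.

Notations: $\Sy^n$ denotes the real symmetric $n\times n$ matrices, and $\sym X=(X+X^\top)/2$. Matrices carry the inner product $\tr(XY^\top)$ and the spectral norm $\|\cdot\|$. The symbols $\oplus$, $\otimes$ and $\circ$ denote the block diagonal sum, the Kronecker product and the entrywise product. The standard basis vectors are $e_i$. ``Almost every'' and ``null'' refer to Lebesgue measure.

\section{Problem formulation and preliminaries}

\subsection{The target expert}

Let $W$ be a one-dimensional standard Brownian motion. We consider the system and cost
\begin{equation}\label{eq:sde}
dX=(AX+Bu)\,ds+(CX+Du)\,dW,\quad X(0)=x,\qquad
J(x;u)=\mathbb{E}\int_0^\infty\left(X^\top QX+u^\top Ru\right)ds,
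\end{equation}
with $X\in\R^n$ and $u\in\R^m$. The cost is minimized over progressively measurable controls with $\mathbb{E}\int_0^\infty(|X|^2+|u|^2)\,ds<\infty$. A gain $K$ is a stabilizer if $u=KX$ gives $\mathbb{E}|X(s)|^2\to0$ for every $x$. For a gain $K$ we put $G=A+BK$ and $F=C+DK$, and define linear operators on $\Sy^n$ by
\[
\cL(P)=-\left(G^\top P+PG+F^\top PF\right),\qquad \cB(P)=B^\top P+D^\top PF .
\]
The stochastic algebraic Riccati equation (SARE) and its gain are
\begin{gather}
PA+A^\top P+C^\top PC+Q-(PB+C^\top PD)(R+D^\top PD)^{-1}(B^\top P+D^\top PC)=0,\label{eq:sare}\\
K=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC).\label{eq:gain}
\end{gather}
We use the following standard facts.

\begin{lemma}[\cite{rami,sunyong}]\label{lem:standard}
\begin{enumerate}[(i)]
\item A gain $K$ is a stabilizer if and only if $\cL(P)>0$ for some $P>0$. In this case $\cL$ is invertible, and $\cL^{-1}$ preserves positive semidefiniteness and positive definiteness.
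\item If a stabilizer exists, $Q>0$ and $R>0$, then \eqref{eq:sare} has a unique solution $P>0$. The gain \eqref{eq:gain} is stabilizing and optimal, and the optimal cost is $x^\top Px$.
\end{enumerate}
\end{lemma}

Let $\cP$ be the set of tuples $\eta=(A,B,C,D,Q_T)$ such that the system has a stabilizer and $Q_T>0$. It is open by Lemma \ref{lem:standard}(i). An \emph{expert} is a pair $(\eta,R_T)$ with $\eta\in\cP$ and $R_T>0$. Its SARE solution and gain are $P_T$ and $K_T$. Unless another gain is specified, $G$, $F$, $\cL$ and $\cB$ are formed with $K_T$.

\subsection{The learner's control weight}

Consider the linear equations
\begin{equation}\label{eq:inv}
\cB(P)+RK_T=0,\qquad Q=\cL(P)-K_T^\top RK_T
\end{equation}
in symmetric matrices $P,Q,R$. If they hold, It\^o's formula gives
\[
J(x;u)=x^\top Px+\mathbb{E}\int_0^\infty(u-K_TX)^\top(R+D^\top PD)(u-K_TX)\,ds .
\]
Thus $u=K_TX$ is the unique optimal control whenever $R+D^\top PD>0$, even if $R$ is not positive definite.

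\begin{definition}
A weight $R>0$ is \emph{admissible} for an expert if $K_T$ is the optimal gain for $(Q,R)$ for some $Q>0$. The set of admissible weights is denoted by $\cR$. The expert is \emph{universal} if every $R>0$ is admissible. It is \emph{strongly universal} if, for every $R\in\Sy^m$, equations \eqref{eq:inv} have a solution with $P>0$, $Q>0$ and $R+D^\top PD>0$.
\end{definition}

The next lemma is known; compare \cite[Theorem 3.1]{sunjia} and \cite[Lemmas 2 and 3]{gunther}.

\begin{lemma}\label{lem:inv}
A weight $R>0$ is admissible if and only if \eqref{eq:inv} has a solution with $Q>0$. In such a solution $P>0$.
\end{lemma}
\begin{proof}
When $P>0$, the first equation in \eqref{eq:inv} is \eqref{eq:gain} with $K=K_T$, and given this, the second is \eqref{eq:sare}. If $Q>0$, then $P=\cL^{-1}(Q+K_T^\top RK_T)>0$. The claim now follows from Lemma \ref{lem:standard}(ii).
\end{proof}

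\begin{remark}
Equivalent weights are allowed to be semidefinite in \cite{sunjia}. This does not change the notion of universality: solve \eqref{eq:inv} with $Q\geq0$ for the weight $R-\epsilon R_T>0$, and add $\epsilon(P_T,Q_T,R_T)$.
\end{remark}

\begin{remark}\label{rem:alg}
The weight update in Algorithm 1 of \cite{sunjia} can be written as
\[
Q^{i+1}=Q^i+(K^{i+1}-K_T)^\top(R+D^\top P^iD)(K^{i+1}-K_T),
\]
where $P^i=\cL^{-1}(Q^i+K_T^\top RK_T)$ and $K^{i+1}$ is the gain \eqref{eq:gain} of $P^i$; see \cite[Proposition 3.2]{du}. If this nondecreasing sequence is bounded, then it converges, $K^i\to K_T$, and the limit solves \eqref{eq:inv}. Hence, for an inadmissible $R>0$, we have $\|Q^i\|\to\infty$ from every $Q^0>0$.
\end{remark}

\section{Universal experts without control-dependent noise}

In this section $D=0$, so $F=C$, and we write $K$ for $K_T$. A \emph{word} $w$ is a finite product of the matrices $G$ and $C$, the empty product being $I$. The reachable subspace is the span of all vectors $wBv$, and the unobservable subspace is $\bigcap_w\ker(Kw)$. Both are invariant under $G$ and $C$. The \emph{minimal part} of $(G,C,B,K)$ is obtained by restricting to the reachable subspace and then factoring out the unobservable subspace of the restriction. It has the same matrices $KwB$.

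\begin{theorem}[Rigidity]\label{th:rigid}
For an expert with $D=0$ and $\rank B=m$, the following are equivalent.
\begin{enumerate}[(i)]
\item The expert is universal.
\item For every word $w$, the matrix $KwB$ is a multiple of $I_m$.
\item In suitable state coordinates, the minimal part is $(I_m\otimes g,\ I_m\otimes c,\ I_m\otimes b,\ I_m\otimes k)$ for a single-input loop $(g,c,b,k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{(i) implies (ii).} Fix $v\in\R^m$. By the adjoint form of Lemma \ref{lem:standard}(i), there is $\Sigma\geq0$ with
\begin{equation}\label{eq:gram}
G\Sigma+\Sigma G^\top+C\Sigma C^\top+Bvv^\top B^\top=0 .
\end{equation}
For every $R>0$, a solution of \eqref{eq:inv} with $Q>0$ gives
\[
-v^\top RKBv=v^\top B^\top PBv=\tr\left(\Sigma\,\cL(P)\right)\geq\tr\left(RK\Sigma K^\top\right).
\]
The inequality between the outer terms extends by continuity to $R=rr^\top$. For $r\perp v$, it gives $K^\top r\in\ker\Sigma$.

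Let $z\in\ker\Sigma$. Evaluating the quadratic form \eqref{eq:gram} at $z$ gives $\Sigma C^\top z=0$ and $z^\top Bv=0$. Multiplying \eqref{eq:gram} by $z$ then gives $\Sigma G^\top z=0$. Hence $\ker\Sigma$ is invariant under $G^\top$ and $C^\top$ and is orthogonal to $Bv$. It follows that $r^\top KwBv=0$ for all $r\perp v$. Every nonzero $v$ is therefore an eigenvector of $KwB$, which proves (ii).

\textbf{(ii) is equivalent to (iii).} Clearly (iii) implies (ii). Assume (ii) and work in the minimal part. For $\Theta\in\R^{m\times m}$, define
\[
\tau_\Theta\Big(\sum_iw_iBv_i\Big)=\sum_iw_iB\Theta v_i .
\]
By (ii), $Kw\sum_iw_iB\Theta v_i=\Theta Kw\sum_iw_iBv_i$ for every word $w$. Since the unobservable subspace is zero, $\tau_\Theta$ is well defined. It satisfies
\begin{equation}\label{eq:tau}
\tau_\Theta G=G\tau_\Theta,\qquad \tau_\Theta C=C\tau_\Theta,\qquad \tau_\Theta B=B\Theta,\qquad K\tau_\Theta=\Theta K .
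\end{equation}
The map $\Theta\mapsto\tau_\Theta$ is a unital representation of the algebra $\R^{m\times m}$, so $\tau_\Theta=\Theta\otimes I$ in suitable coordinates. Then \eqref{eq:tau} gives (iii).

\textbf{(ii) implies (i).} Call a symmetric $P$ a \emph{certificate} for $R$ if $B^\top P=-RK$ and $\cL(P)-K^\top RK>0$. We know that $P_T>0$ is a certificate for $R_T$, and we must find one for each $R>0$.

Suppose first that the loop is minimal. Write $R=\Theta^\top R_T\Theta$ with $\Theta$ invertible. Then $\tau_\Theta$ is invertible, and \eqref{eq:tau} shows that $\tau_\Theta^\top P_T\tau_\Theta$ is a certificate for $R$.

Suppose next that every state is reachable. Choose coordinates in which $P_T=I$ and the unobservable subspace is the first block. Then $G$ and $C$ are block upper triangular, $K=[0,\ K_2]$, and the first block of $B=-K^\top R_T$ is zero. The second diagonal block is the minimal part; let $\cL_2$ be its operator. The $(2,2)$ block of $\cL(I)$ is $\cL_2(I)-C_{12}^\top C_{12}$, so $I$ is a certificate for $R_T$ in the minimal part. By the first case, that part has a certificate $S$ for $R-\epsilon R_T$ when $\epsilon>0$ is small. Since $\cL(0\oplus S)=0\oplus\cL_2(S)$, the matrix $\epsilon I+(0\oplus S)$ is a certificate for $R$.

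In general, choose coordinates in which the reachable subspace is the first block. Then $G$ and $C$ are block upper triangular, $B^\top=[B_1^\top,\ 0]$ and $K=[K_1,\ K_2]$. The leading block of $P_T$ is a certificate for $R_T$ in the reachable part, so that part has a certificate $P_{11}$ for $R$. Since $\rank B_1=m$, we can solve $B_1^\top P_{12}=-RK_2$. With $P_{22}=0$ we obtain $B^\top P=-RK$, and the leading block of $\cL(P)-K^\top RK$ is positive definite. The invertible operator $\cL$ preserves the space of matrices $0\oplus S$, so $\cL^{-1}(0\oplus I)$ has this form and is annihilated by $B^\top$. Adding a large multiple of it to $P$ gives a certificate for $R$.
\end{proof}

For rational $A,B,C,K_T$, condition (ii) can be checked in polynomial time. One builds a basis of the span of all words by starting from $I$ and multiplying basis elements by $G$ and $C$. At most $n^2$ words are kept.

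\section{Dimension thresholds under control-dependent noise}

We now allow $D\neq0$. We first parametrize experts by their closed loops, then compute the rank of $\cB$ in some examples, and finally analyze $\cR$.

\subsection{Closed-loop coordinates}

For $R_T\geq0$, let $\Xi(R_T)$ be the open set of tuples $\xi=(G,F,D,K_T,P_T)$ such that
\[
P_T>0,\qquad R_T+D^\top P_TD>0,\qquad Q_T:=\cL(P_T)-K_T^\top R_TK_T>0 .
\]
The last condition can always be met by taking $G=-\lambda I$ with $\lambda$ large. Define $\Phi_{R_T}(\xi)=(A,B,C,D,Q_T)$ by
\begin{equation}\label{eq:coords}
B=-P_T^{-1}\left(F^\top P_TD+K_T^\top R_T\right),\qquad A=G-BK_T,\qquad C=F-DK_T .
\end{equation}
The first formula says that $\cB(P_T)+R_TK_T=0$. By Lemma \ref{lem:standard}, for $R_T>0$ the map $\Phi_{R_T}$ is a bijection onto $\cP$, and $P_T,K_T$ are the SARE solution and gain of the resulting expert. The map $(\xi,R_T)\mapsto(\Phi_{R_T}(\xi),R_T)$ is smooth between open sets of equal dimension, so it sends null sets to null sets.

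We also need these coordinates at $R_T=0$, where we write $P_0,K_0,\cL_0,\cB_0$. The solvability of the SARE in this case belongs to the theory in \cite{rami}; we include a short proof.

\begin{lemma}\label{lem:zero}
The map $\Phi_0$ is a diffeomorphism from $\Xi(0)$ onto $\{\eta\in\cP:\rank D=m\}$. For $\eta$ in this set, $(P_T,K_T)\to(P_0,K_0)$ as the expert tends to $(\eta,0)$.
\end{lemma}
\begin{proof}
The image lies in the stated set by Lemma \ref{lem:standard}(i). Let $\eta=\Phi_0(\xi)$. Then $P_0$ solves \eqref{eq:sare} with weights $(Q_T,0)$. The derivative of the left side of \eqref{eq:sare} with respect to $P$ at this point is the invertible operator $-\cL_0$. By the implicit function theorem, the SARE has a positive definite solution near $P_0$ that depends smoothly on the data near $(\eta,0)$. When $R_T>0$, this solution is $P_T$ by uniqueness. This proves the convergence statement, and hence that $\Phi_0$ is injective. It also shows that the inverse of $\Phi_0$ is smooth.

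For surjectivity, let $\eta\in\cP$ have $\rank D=m$, and let $P_\rho,K_\rho,\cL_\rho$ belong to the expert $(\eta,\rho I)$. Since $Q_T>0$ and $D^\top D>0$, a Schur complement shows that, for some $\epsilon>0$,
\[
x^\top Q_Tx+\epsilon\left(2x^\top(Ax+Bu)+|Cx+Du|^2\right)\geq0\qquad\text{for all }x,u .
\]
Taking $u=K_\rho x$ gives $Q_T\geq\epsilon\cL_\rho(I)$. Hence $\cL_\rho(P_\rho-\epsilon I)\geq0$ and $P_\rho\geq\epsilon I$. The optimal cost is monotone in $\rho$, so $P_\rho$ decreases to some $P_0\geq\epsilon I$ as $\rho\downarrow0$. Since $D^\top P_0D>0$, the gains converge as well. In the limit, $\cB_0(P_0)=0$ and $\cL_0(P_0)=Q_T$, which gives a preimage of $\eta$.
\end{proof}

\subsection{Rank conditions}

The operator $\cB$ maps a space of dimension $n(n+1)/2$ into one of dimension $mn$. These dimensions agree exactly when $n=2m-1$.

\begin{lemma}\label{lem:rank}
In each of the following cases there are matrices $B,F,D$ with the stated property.
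\begin{enumerate}[(a)]
\item If $n\geq2m$: $\cB$ is onto, and its kernel contains a positive definite matrix.
\item If $n=2m-1$: $\ker\cB=\R I$, and the range of $\cB$ is the orthogonal complement of a matrix $Y\in\R^{m\times n}$ of rank $m$.
\item If $n\leq2m-1$: $\cB$ is injective.
\item For all $n,m$: $D=0$, and the map $(P,R)\mapsto B^\top P-RB^\top$ from $\Sy^n\times\Sy^m$ to $\R^{m\times n}$ is onto.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Use blocks of sizes $m,m,n-2m$. Let $B^\top=[I,0,0]$ and $D^\top=[0,I,0]$, and let the only nonzero block of $F$ be $F_{21}=-\Gamma$, where $\Gamma=\diag(1,\dots,m)$. Then
\[
\cB(P)=[P_{11}-P_{22}\Gamma,\ P_{12},\ P_{13}].
\]
The skew-symmetric part of $P_{22}\Gamma$ has entries $(j-i)(P_{22})_{ij}/2$ and can be prescribed freely. Hence $\cB$ is onto. Its kernel contains $\Gamma\oplus I\oplus I$.

(b) For $m=1$, take $B=F=0$ and $D=1$. Let $m\geq2$ and $k=m-1$. Define $U,V\in\R^{m\times k}$ by $Ue_j=je_j$ and $Ve_j=je_{j+1}$. Let $E\in\R^{m\times m}$ have ones in its first row and zeros elsewhere. For $\epsilon\neq0$, put
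\[
F^\top=\begin{bmatrix}\epsilon E&V\\U^\top&0\end{bmatrix},\qquad D=\begin{bmatrix}I_m\\0\end{bmatrix},\qquad B=-F^\top D .
\]
Then $\cB(P)=D^\top(PF-FP)$, so $\cB(I)=0$. A matrix $Y$ is orthogonal to the range of $\cB$ if and only if $\sym(DYF^\top-F^\top DY)=0$. Writing $Y=[S,\ \epsilon Z]$ with $S\in\R^{m\times m}$ and $Z\in\R^{m\times k}$, this condition becomes
\begin{equation}\label{eq:coker}
\sym\left(SE-ES+ZU^\top\right)=0,\qquad SV-S^\top U=\epsilon^2EZ,\qquad \sym\left(U^\top Z\right)=0 .
\end{equation}

We solve \eqref{eq:coker} at $\epsilon=0$. The third equation gives $Z_{jj}=0$, so $ZU^\top$ has zero diagonal. The diagonal of the first equation then gives $S_{i1}=0$ for $i\geq2$. The second equation says that $S_{i,j+1}=S_{ji}$ for $i\leq m$ and $j\leq k$. In particular $S_{1,j+1}=S_{j1}$, and $S_{i+1,j+1}=S_{j,i+1}=S_{ij}$ for $i,j\leq k$. Therefore $S$ has the value $S_{11}$ on its diagonal and first superdiagonal and is zero elsewhere.

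If $S_{11}=0$, the first and third equations give
\[
Z_{mj}=0,\qquad jZ_{ij}+iZ_{ji}=0,\qquad iZ_{ij}+jZ_{ji}=0\qquad(i,j\leq k),
\]
so $Z=0$. Thus, at $\epsilon=0$, the solution space has dimension at most one, and $S$ is invertible in every nonzero solution.

Both properties persist for small $\epsilon$: the first by lower semicontinuity of rank, and the second by compactness of the unit sphere. For small $\epsilon\neq0$, the kernel of $\cB$ contains $I$ and has the same dimension as the solution space of \eqref{eq:coker}, because $n=2m-1$. Both dimensions are therefore one, and $\rank Y=m$.

(c) If $n\leq m$, take $D=0$ and $\rank B=n$. Otherwise let $k=n-m\leq m-1$, and define $U,V\in\R^{k\times m}$ by $U_{ij}=\delta_{ij}$ and $V_{ij}=\delta_{i+1,j}$. Take
\[
B=\begin{bmatrix}I_m\\0\end{bmatrix},\quad D=\begin{bmatrix}0\\U\end{bmatrix},\quad F=\begin{bmatrix}0&0\\V&0\end{bmatrix},\qquad\text{so that}\qquad \cB(P)=[P_{11}+U^\top P_{22}V,\ P_{12}].
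\]
If $\cB(P)=0$, then $U^\top P_{22}V$ is symmetric. It is the coefficient matrix of $y\,p(x,y)$, where $p(x,y)=\sum_{i,j}(P_{22})_{ij}x^iy^j$ is a symmetric polynomial. Hence $yp=xp$. It follows that $P_{22}=0$ and then that $P=0$.

(d) Let $B$ be rectangular diagonal with entries $1,\dots,\min(m,n)$. For $i<j\leq\min(m,n)$, the $(i,j)$ and $(j,i)$ entries of $B^\top P-RB^\top$ are $iP_{ij}-jR_{ij}$ and $jP_{ij}-iR_{ij}$. These are independent linear forms in $(P_{ij},R_{ij})$. Every other entry involves an unknown that occurs nowhere else.
\end{proof}

\subsection{Analysis of the admissible weights}

\begin{theorem}[Generic dimension]\label{th:dim}
For almost every expert, $\cB$ has maximal rank, and $\cR$ is a nonempty relatively open convex cone in a subspace of $\Sy^m$ of codimension
\[
\frac n2\max\{2m-1-n,\ 0\}.
\]
For $R$ outside this subspace, \eqref{eq:inv} has no solution, even with $Q$ indefinite.
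\end{theorem}
\begin{proof}
Let $\mathcal{M}(P,R)=\cB(P)+RK_T$, and let $\mathcal{V}$ be the space of $R\in\Sy^m$ for which $RK_T$ lies in the range of $\cB$. The projection $(P,R)\mapsto R$ maps $\ker\mathcal{M}$ onto $\mathcal{V}$. By Lemma \ref{lem:inv}, $\cR$ is the image of a relatively open convex cone in $\ker\mathcal{M}$ that contains $(P_T,R_T)$. Hence $\cR$ is a nonempty relatively open convex cone in $\mathcal{V}$.

By \eqref{eq:coords}, the matrices of $\cB$ and $\mathcal{M}$ are rational functions of $(\xi,R_T)$. Every triple $(B,F,D)$ arises from \eqref{eq:coords}: take $P_T=I$, $R_T=I$ and $K_T=-B^\top-D^\top F$. By parts (a), (c) and (d) of Lemma \ref{lem:rank}, some maximal minor of $\cB$ and some $mn\times mn$ minor of $\mathcal{M}$ are not identically zero. Thus, for almost every expert, $\cB$ has maximal rank and $\mathcal{M}$ is onto.

For such an expert, $R\mapsto RK_T$ induces an isomorphism from $\Sy^m/\mathcal{V}$ onto the cokernel of $\cB$. The dimension of this cokernel is $\max\{mn-n(n+1)/2,\,0\}$.
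\end{proof}

In particular, if $n\leq2m-2$, then for almost every expert almost every $R>0$ is inadmissible, and the iteration in Remark \ref{rem:alg} diverges from every $Q^0>0$. For larger $n$, Theorem \ref{th:dim} only says that the weights near $R_T$ are admissible. The next theorem treats all weights at once.

\begin{theorem}[Small target control weights]\label{th:cheap}
\begin{enumerate}[(i)]
\item Let $n\geq2m$. For almost every $\eta\in\cP$, every expert sufficiently close to $(\eta,0)$ is strongly universal.
\item Let $n=2m-1$. For almost every $\eta\in\cP$ there is a nonsingular $M\in\Sy^m$ with the following properties.
\begin{enumerate}[(a)]
\item Let $R_1>0$ and $R>0$ satisfy $\tr(MR_1)\tr(MR)\neq0$. For all sufficiently small $\rho>0$, the weight $R$ is admissible for the expert $(\eta,\rho R_1)$ if and only if $\tr(MR_1)\tr(MR)>0$.
\item If $M$ is definite, every expert sufficiently close to $(\eta,0)$ is universal.
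\end{enumerate}
The matrix $M$ is definite on a nonempty open subset of $\cP$. If $m\geq2$, it is indefinite on another such subset.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases $n\geq m$, so $\rank D=m$ for almost every $\eta$. By Lemma \ref{lem:zero}, it suffices to treat $\eta=\Phi_0(\xi)$ for almost every $\xi\in\Xi(0)$. On $\Xi(0)$ we have $B=-P_0^{-1}F^\top P_0D$. Hence $\cB_0$ is a rational function of $(F,D,P_0)$ and does not depend on the coordinate $K_0$. The examples in parts (a) and (b) of Lemma \ref{lem:rank} are of this form, since their kernels contain positive definite matrices. As the expert tends to $(\eta,0)$, Lemma \ref{lem:zero} gives $\cB\to\cB_0$ and $\cL\to\cL_0$.

\textbf{The case $n\geq2m$.} By Lemma \ref{lem:rank}(a), $\cB_0$ is onto for almost every $\xi$. Then $\cB$ is onto for nearby experts. With $\cB^*$ the adjoint of $\cB$, set
\[
\widetilde P=P_0-\cB^*(\cB\cB^*)^{-1}\cB(P_0)\in\ker\cB .
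\]
Since $\cB_0(P_0)=0$, we have $\widetilde P\to P_0$. For all experts close enough to $(\eta,0)$, it follows that $\widetilde P>0$, $\cL(\widetilde P)>0$ and $D^\top\widetilde PD>0$.

Fix such an expert and any $R\in\Sy^m$. Choose $S\in\Sy^n$ with $\cB(S)=-RK_T$, and let $P=S+t\widetilde P$. The first equation in \eqref{eq:inv} holds for every $t$. For large $t$, the matrices $P$, $Q$ and $R+D^\top PD$ are positive definite. This proves (i).

\textbf{The matrix $M$ for $n=2m-1$.} The matrix of $\cB_0$ is square and always singular. Choose a row of its adjugate that is nonzero at the example of Lemma \ref{lem:rank}(b), and regard this row as a matrix $Y\in\R^{m\times n}$. It is rational in $(F,D,P_0)$ and orthogonal to the range of $\cB_0$. It has rank $m$ at the example, and hence on an open set of full measure. On that set, $\ker\cB_0=\R P_0$ and the range of $\cB_0$ is $Y^\perp$. Define
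\[
M=\sym\left(K_0Y^\top\right).
\]
Since $\rank Y=m$, the map $K_0\mapsto M$ is onto $\Sy^m$. Hence $M$ is nonsingular for almost every $\xi$, and each nonsingular signature occurs on a nonempty open subset of $\Xi(0)$. Lemma \ref{lem:zero} transfers these statements to $\cP$.

\textbf{Admissibility for $n=2m-1$.} Write $R_T=\rho R_1$. Since $\tr P_T>0$, every $P\in\Sy^n$ has a unique representation $P=(t/\rho)P_T+S$ with $t\in\R$ and $\tr S=0$. In these variables, \eqref{eq:inv} becomes
\begin{align}
&\cB(S)-tR_1K_T=-RK_T,\label{eq:scaled1}\\
&Q=\frac t\rho\,Q_T+\cL(S)+K_T^\top(tR_1-R)K_T .\label{eq:scaled2}
\end{align}
Equation \eqref{eq:scaled1} is a square linear system for $(t,S)$. Its limit is $\cB_0(S)-tR_1K_0=-RK_0$. The operator $\cB_0$ maps the traceless symmetric matrices bijectively onto $Y^\perp$, and the inner product of $R_1K_0$ with $Y$ is $\tr(MR_1)$. The limit system is therefore nonsingular when $\tr(MR_1)\neq0$. Taking its inner product with $Y$ gives
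\[
t=t_0:=\frac{\tr(MR)}{\tr(MR_1)} .
\]
Consequently, for nearby experts, \eqref{eq:scaled1} has a unique solution, this solution is bounded, and $t\to t_0$. By \eqref{eq:scaled2}, $Q=(t/\rho)Q_T+O(1)$. For small $\rho$, this is positive definite if $t_0>0$ and negative definite if $t_0<0$. This proves (a).

Now let $M$ be definite. By scaling, we may take $\tr R_1=\tr R=1$. On the compact set of all positive semidefinite pairs $(R_1,R)$ of trace one, the limit system is nonsingular and $t_0$ is bounded below by a positive constant. The preceding estimates are therefore uniform in $(R_1,R)$, which proves (b).
\end{proof}

\begin{corollary}[Thresholds]\label{cor:threshold}
The universal experts contain a nonempty open set if $n\geq2m-1$ and form a null set otherwise. The strongly universal experts contain a nonempty open set if $n\geq2m$ and form a null set otherwise.
\end{corollary}
\begin{proof}
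Theorem \ref{th:cheap} provides the open sets. If $n\leq2m-2$, the codimension in Theorem \ref{th:dim} is positive. For a strongly universal expert, the choice $R=0$ gives a nonzero element of $\ker\cB$. If $n\leq2m-1$, however, $\cB$ is injective for almost every expert.
\end{proof}

\begin{remark}
For $m\geq2$, the smallness of $R_T$ cannot be dropped from Theorem \ref{th:cheap}(i). Take an expert with $D=0$, $(A,B)$ controllable and $K_TB$ not a multiple of $I$. Choose $R>0$ with $RK_TB$ not symmetric. We claim that $R$ is inadmissible for all nearby experts.

Otherwise, \eqref{eq:inv} has solutions $P_j>0$, $Q_j>0$ along a sequence of experts converging to this one. A bounded subsequence of $P_j$ would give the symmetric matrix $RK_TB=-B^\top PB$ in the limit. So $\|P_j\|\to\infty$, and a limit point $P\neq0$ of $P_j/\|P_j\|$ satisfies $P\geq0$, $PB=0$ and $\cL(P)\geq0$. For $x\in\ker P$, the identity $x^\top\cL(P)x=-x^\top C^\top PCx$ forces $PCx=0$ and $\cL(P)x=0$, and hence $PGx=0$. Controllability now gives $P=0$, a contradiction.
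\end{remark}

\section{Complexity of deciding universality}

Section 3 gave a polynomial-time test for universality when $D=0$ and $\rank B=m$. We now show that no such test exists for general $D$ unless $\mathrm{P}=\mathrm{NP}$. The reduction rests on the following construction. Separated decay rates force $P$ to be nearly block diagonal, and the noise makes prescribed linear functions of $R$ appear among its diagonal blocks.

\begin{proposition}\label{prop:encode}
Let $\cH_1,\dots,\cH_p:\Sy^m\to\Sy^m$ be linear, let $0<\epsilon\leq1$, and put
\[
\cR_\pm=\left\{R>0:\ \cH_\beta(R)\geq\pm\epsilon\tr(R)\,I\ \text{ for }\beta=1,\dots,p\right\}.
\]
For every $R_T\in\cR_+$ there is an expert with control weight $R_T$ and $n=2m^3+pm$ states such that $\cR_+\subset\cR\subset\cR_-$. For rational data, the expert and its gain are rational and can be computed in polynomial time.
\end{proposition}

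\begin{proof}
\textbf{Construction.} For $\alpha=(a,b)\in\{1,\dots,m\}^2$, let $E_\alpha=e_be_a^\top$. Put $\cH_0(R)=4\tr(R)I$. For each $0\leq\beta\leq p$, there are $m\times m$ matrices $L_{\alpha\beta}$ with
\begin{equation}\label{eq:rep}
\cH_\beta(R)=\sum_\alpha(RE_\alpha)^\top L_{\alpha\beta}.
\end{equation}
Indeed, if $\cH_\beta(R)_{aj}=\sum_{b,i}R_{bi}h_{abij}$, we take $(L_{(a,b)\beta})_{ij}=h_{abij}$.

Divide the state into $N=m^2+p$ blocks: one of size $2m$ for each $\alpha$, and one of size $m$ for each $\beta\geq1$. Denote the corresponding diagonal blocks of $P\in\Sy^n$ by
\[
\begin{bmatrix}S_\alpha&Z_\alpha\\Z_\alpha^\top&S'_\alpha\end{bmatrix}\qquad\text{and}\qquad V_\beta .
\]
Let $B^\top$ have blocks $[I,0]$ and $I$, and let $D^\top$ have blocks $[0,I]$ and $0$, respectively. If $P$ is block diagonal, then $B^\top P$ is a row of the matrices $S_\alpha,Z_\alpha,V_\beta$, and $D^\top P$ is a row of the matrices $Z_\alpha^\top,S'_\alpha,0$. Multiplication by $F$ forms arbitrary combinations of the latter with matrix coefficients on the right. We can therefore choose $F$ and $K$ so that, for block diagonal $P$, the $m\times m$ blocks of $\cB(P)+RK$ are
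\begin{equation}\label{eq:circuit}
S_\alpha+S'_\alpha-\sum_\gamma Z_\gamma^\top L_{\gamma0},\qquad Z_\alpha-RE_\alpha,\qquad V_\beta-\sum_\gamma Z_\gamma^\top L_{\gamma\beta}.
\end{equation}

Let $c\geq4$ be an integer upper bound for $N$, $\|F\|$, $\|K\|$, $\|B\|+\|D\|\|F\|$, and $1+\sum_\gamma\|L_{\gamma\beta}\|$ for all $0\leq\beta\leq p$. Number the blocks from $1$ to $N$ and set
\[
\mu=\left\lceil 8c^4/\epsilon\right\rceil,\qquad \Lambda=\mu^2I\oplus\mu^4I\oplus\dots\oplus\mu^{2N}I,\qquad G=-\Lambda,
\]
together with $A=G-BK$ and $C=F-DK$. For rational data, $c$ can be obtained from sums of absolute values of entries, and all these matrices have polynomial bit length. By homogeneity we consider only $R>0$ with $\tr R=1$. Then $\|R\|\leq1$, and $\|\cH_\beta(R)\|\leq c$ by \eqref{eq:rep}.

\textbf{The inner inclusion.} Let $R\in\cR_+$. Take the block diagonal $P$ with $Z_\alpha=RE_\alpha$, $S_\alpha=S'_\alpha=2I$ and $V_\beta=\cH_\beta(R)$. All expressions in \eqref{eq:circuit} vanish, and $\epsilon I\leq P\leq cI$. Since $P$ commutes with $\Lambda$,
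\[
\cL(P)-K^\top RK=2\Lambda P-F^\top PF-K^\top RK\geq\left(2\mu^2\epsilon-c^3-c^2\right)I>0 .
\]
Applied to $R_T$, after scaling, this defines $P_T>0$ and $Q_T>0$. By Lemma \ref{lem:standard}, we obtain an expert with $K_T=K$. Lemma \ref{lem:inv} then gives $\cR_+\subset\cR$.

\textbf{The outer inclusion.} Let $R\in\cR$, and let $P>0$ be as in Lemma \ref{lem:inv}. Let $\bar P$ be its block diagonal part, and put $\nu=\|\bar P\|$. The matrix
\[
\Lambda P+P\Lambda=Q+F^\top PF+K^\top RK
\]
is positive semidefinite, and its $(i,j)$ block is $(\mu^{2i}+\mu^{2j})P_{ij}$. The Cauchy--Schwarz inequality gives
\[
\|P_{ij}\|\leq\frac{2\mu^{i+j}}{\mu^{2i}+\mu^{2j}}\,\nu\leq\frac{2\nu}{\mu}\qquad(i\neq j).
\]
Hence $\|P-\bar P\|\leq2c\nu/\mu$. Since $\cB(\bar P)+RK=\cB(\bar P-P)$, each expression in \eqref{eq:circuit} has norm at most $\delta=2c^2\nu/\mu$. Substituting the second expression into the other two and using \eqref{eq:rep}, we find
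\begin{equation}\label{eq:err}
\|S_\alpha+S'_\alpha-4I\|\leq c\delta,\qquad \|V_\beta-\cH_\beta(R)\|\leq c\delta .
\end{equation}

The block of $P$ with index $\alpha$ is positive semidefinite, so its norm is at most $\|S_\alpha\|+\|S'_\alpha\|\leq2\|S_\alpha+S'_\alpha\|$. Therefore \eqref{eq:err} gives
\[
\nu\leq2c+2c\delta=2c+4c^3\nu/\mu\leq2c+\nu/2 .
\]
Thus $\nu\leq4c$ and $c\delta\leq8c^4/\mu\leq\epsilon$. Since $V_\beta\geq0$, the second inequality in \eqref{eq:err} yields $\cH_\beta(R)\geq-\epsilon I$.
\end{proof}

We combine this with the theorem of Motzkin and Straus \cite{motzkin}. It states that, for a graph with adjacency matrix $\mathsf{A}$ and clique number $\omega$, the maximum of $z^\top\mathsf{A}z$ over $z\geq0$ with $\sum_iz_i=1$ is $1-1/\omega$. Its use for the hardness of biquadratic forms follows Ling et al.\ \cite{ling}.

\begin{theorem}[Hardness]\label{th:hard}
It is co-NP-hard to decide whether an expert is universal. Here $n$ and $m$ are part of the input, and $A,B,C,D,Q_T,R_T,K_T$ are given as rational matrices in binary.
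\end{theorem}
\begin{proof}
Take a graph on $m$ vertices and an integer $k\geq2$. For unit vectors $r,y$, the vector $z_i=|r_iy_i|$ satisfies $\sum_iz_i\leq1$, so
\[
y^\top\left(\mathsf{A}\circ rr^\top\right)y\leq z^\top\mathsf{A}z\leq1-1/\omega .
\]
Equality holds when $r_i=y_i=\sqrt{z_i}$ for a maximizer $z$. By convexity, the maximum of $\lambda_{\max}(\mathsf{A}\circ R)$ over $R\geq0$ with $\tr R=1$ is $1-1/\omega$. Put
\[
\epsilon=\frac1{3k(k-1)},\qquad \cH_1(R)=\Big(1-\frac1{k-1}+\epsilon\Big)\tr(R)\,I-\mathsf{A}\circ R .
\]
Since $\mathsf{A}\circ I=0$, we have $I\in\cR_+$. Apply Proposition \ref{prop:encode} with $p=1$ and $R_T=I$.

If $\omega\leq k-1$, every $R>0$ belongs to $\cR_+$, and the expert is universal. If $\omega\geq k$, there is $R\geq0$ of trace one with $\lambda_{\min}(\cH_1(R))\leq-2\epsilon$. A nearby positive definite matrix lies outside $\cR_-$ and is inadmissible. The expert is therefore universal if and only if the graph has no clique of size $k$.
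\end{proof}

The construction also shows that, for fixed $m$ and large $n$, the set $\cR$ can approximate any convex shape.

\begin{corollary}
Let $\mathcal{K}$ be a nonempty compact convex set of positive definite $m\times m$ matrices of trace one, and let $\mathcal{U}\subset\Sy^m$ be an open set containing it. For some $n$, there is an expert with $\mathcal{K}\subset\{R\in\cR:\tr R=1\}\subset\mathcal{U}$.
\end{corollary}
\begin{proof}
The set $\mathcal{K}'=\{R\geq0:\tr R=1\}\setminus\mathcal{U}$ is compact. For each of its points, some linear functional is negative there and positive on $\mathcal{K}$. By compactness, there are finitely many functionals $\ell_\beta$ and $0<\epsilon\leq1$ such that every $\ell_\beta\geq\epsilon$ on $\mathcal{K}$ and $\min_\beta\ell_\beta<-\epsilon$ on $\mathcal{K}'$. Apply Proposition \ref{prop:encode} with $\cH_\beta(R)=\ell_\beta(R)I$ and any $R_T\in\mathcal{K}$.
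\end{proof}

\section{Numerical example}

We give a universal expert at the first nontrivial threshold, $m=2$ and $n=3$. All computations are exact. The system matrices are
\[
A=\begin{bmatrix}-24&-1&0\\1&-24&0\\-1&0&-25\end{bmatrix},\quad
B=\begin{bmatrix}1&-1\\1&1\\-1&0\end{bmatrix},\quad
C=\begin{bmatrix}1&-1&1\\1&1&0\\1&0&-1\end{bmatrix},\quad
D=\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix}.
\]
The target weights, SARE solution and gain are
\[
Q_T=\begin{bmatrix}47&0&1\\0&48&1\\1&1&48\end{bmatrix},\qquad R_T=I_2,\qquad P_T=I_3,\qquad K_T=-D^\top .
\]
Here $G=-25I$, and $F=C-DD^\top$ satisfies $\|F\|\leq2$. Every $R\in\Sy^2$ has a unique representation in the form below, and direct multiplication shows that the accompanying $P$ solves $\cB(P)+RK_T=0$:
\[
R=\begin{bmatrix}a+d+2b&b-2d\\b-2d&a-d-2b\end{bmatrix},\qquad
P=\begin{bmatrix}a+d&b&b\\b&a-d&0\\b&0&a+d\end{bmatrix}.
\]
We have $R>0$ if and only if $a>\sqrt{5(b^2+d^2)}$. In that case $\|R\|<2a$ and
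\[
\|P-aI\|\leq|d|+\sqrt2\,|b|\leq\sqrt{3(b^2+d^2)}<0.8\,a .
\]
Therefore
\[
Q=50P-F^\top PF-K_T^\top RK_T>(10-7.2-2)\,aI>0,
\]
and every $R>0$ is admissible.

The matrix $K_TB$ has eigenvalues $-1\pm\mathrm{i}$. If $D$ were zero, \eqref{eq:inv} would give $K_TB=-R^{-1}B^\top PB$, whose eigenvalues are real for $R>0$. Thus, with the same $B$ and no control-dependent noise, this gain is optimal for no positive definite pair of weights. With the noise above, it can be reproduced with every $R>0$.

\end{document}
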